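# Short Proofs of the Stability Theorems for the Karush–Kuhn–Tucker Point Set in a General Quadratic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the conditions of Tam and Yen for upper semicontinuity of the Karush–Kuhn–Tucker (KKT) point set of an indefinite quadratic program. Each of their three sufficient conditions is established with a single normalization. Their two necessary conditions follow from one stronger statement, which answers a question they posed: if the unperturbed constraints are consistent and the KKT point set is bounded, then upper semicontinuity forces the homogeneous problem to have no nonzero KKT point.

## 1. Introduction

Let $D\in\mathbb R^{n\times n}$ be symmetric, and let $A\in\mathbb R^{m\times n}$, $F\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, $d\in\mathbb R^s$. This note concerns the possibly nonconvex problem

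$$
\text{minimize }\ \tfrac12x^TDx+c^Tx\quad\text{subject to }\ Ax\ge b,\ \ Fx\ge d. \tag{1.1}
$$

The data $p=(D,A,c,b)$ may be perturbed, with $D$ kept symmetric, while $F$ and $d$ stay fixed. Put

$$
M=\begin{pmatrix}A\\F\end{pmatrix},\qquad q=\begin{pmatrix}b\\d\end{pmatrix}.
$$

A pair $(x,y)$, where $y=(u,v)\in\mathbb R^m\times\mathbb R^s$, is a *KKT pair* of (1.1) if

$$
Dx+c=M^Ty,\qquad Mx\ge q,\qquad y\ge0,\qquad y^T(Mx-q)=0. \tag{1.2}
$$

In that case $x$ is a *KKT point*. Write $S(D,A,c,b,F,d)$, or briefly $S(p)$, for the set of KKT points, and $\operatorname{sol}(D,A,c,b,F,d)$ for the set of global minimizers. *Stability* means upper semicontinuity at $p$ of the multifunction

$$
p'\mapsto S(p'). \tag{1.3}
$$

For the *canonical problem*, in which $F=I$ and $d=0$, a necessary condition for stability was found in [9] and sufficient conditions in [8]. Tam and Yen [10] extended these results to (1.1). They obtained two necessary conditions (Theorems 2.1 and 2.2 there) and three sufficient ones (Theorem 3.1 there). All of them are proved below under their original hypotheses.

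The main simplification is in the sufficiency proof. In [10], an unbounded sequence of KKT pairs is first divided by its norm. For each of the first two conditions, the proof goes on to determine the sign of $q^Ty$ along the sequence, to show that the points $x$ are themselves unbounded, and to normalize a second time. These steps disappear if one divides $x$ by $t$ and $y$ by $t^2$, where $t=\|x\|+\|y\|^{1/2}$. The limit then satisfies $\bar x^TD\bar x=q^T\bar y$, and the hypotheses say directly that the two sides have opposite signs.

The necessity proof keeps the idea of [9, 10], which is to turn distant points of a ray into KKT points of nearby problems. The entrywise construction of the perturbations is replaced by two standard matrix formulas, the secant updates of Broyden [1] and Powell [6]. A preliminary use of linear programming duality merges the two necessary conditions and answers the question in [10, Remark 6]. Duality is the only outside theorem used, and it is needed only for this improvement.

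Section 2 deals with necessity. Section 3 deals with sufficiency and ends with the canonical problem and two examples.

The link between stability and a homogeneous problem is known from linear complementarity; see Jansen and Tijs [3] and Oettli and Yen [5]. Hieu [2] applies the same normalization and ray arguments to tensor complementarity problems. The monograph [4] is a general reference for the quadratic case, but I have not been able to consult it, and the comparisons made here are with [10]. I know of no earlier simplification of the proofs in [10], nor of an earlier answer to its question.

Vectors carry the Euclidean norm and matrices the operator norm. The remaining notation is

$$
\Delta(F,d)=\{x:Fx\ge d\},\qquad K=\{x:Mx\ge0\},\qquad \Lambda=\{y\ge0:M^Ty=0\},
$$

$$
\operatorname{int}\Lambda^*=\{\xi\in\mathbb R^{m+s}:\ \xi^Ty<0\ \text{ for all } y\in\Lambda\setminus\{0\}\}.
$$

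The cone $\Lambda$ is denoted by $\Lambda[A,F]$ in [10]. Finally, $S_0=S(D,A,0,0,F,0)$ is the KKT point set of the *homogeneous problem*. It always contains $0$.

## 2. A Necessary Condition for the Stability

**Definition 2.1.** The multifunction (1.3) is *upper semicontinuous* (u.s.c.) at $p$ if every open set that contains $S(p)$ also contains $S(p')$ for all $p'$ near $p$.

**Theorem 2.1.** *Let $\Delta(F,d)$ be nonempty and $S(p)$ bounded. If (1.3) is u.s.c. at $p$, then $S_0=\{0\}$.*

*Proof.* Suppose that $0\ne\bar x\in S_0$. Then there are $\bar u\ge0$ and $\bar v\ge0$ with

$$
D\bar x=A^T\bar u+F^T\bar v,\qquad A\bar x\ge0,\qquad F\bar x\ge0,\qquad \bar u^TA\bar x=\bar v^TF\bar x=0. \tag{2.1}
$$

The linear function $x\mapsto\bar v^TFx$ is bounded below by $\bar v^Td$ on the nonempty polyhedron $\Delta(F,d)$. By linear programming duality [7, Chapter 7], it has a minimizer $x_0$ there, and there is $v\ge0$ with $F^Tv=F^T\bar v$ and $v^T(Fx_0-d)=0$. Since (2.1) involves $\bar v$ only through $F^T\bar v$, we may replace $\bar v$ by $v$. Thus

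$$
Fx_0\ge d,\qquad \bar v^T(Fx_0-d)=0. \tag{2.2}
$$

For large $t>0$ put

$$
x_t=x_0+t\bar x,\qquad z_t=x_t/\|x_t\|^2,\qquad A_t=A+(b-Ax_0)z_t^T.
$$

Then $z_t^Tx_t=1$ and $\|A_t-A\|=O(1/t)$. By (2.1) and (2.2), the vectors

$$
A_tx_t-b=tA\bar x,\qquad Fx_t-d=(Fx_0-d)+tF\bar x
$$

are nonnegative and orthogonal to $\bar u$ and $\bar v$, respectively. So feasibility and complementarity hold for $x_t$ with the multipliers $(t\bar u,t\bar v)$. The error in the remaining KKT equation is

$$
w_t:=t(A_t^T\bar u+F^T\bar v)-Dx_t-c=t(A_t-A)^T\bar u-Dx_0-c,
$$

which stays bounded as $t\to\infty$. The symmetric matrix

$$
D_t=D+w_tz_t^T+z_tw_t^T-(w_t^Tx_t)\,z_tz_t^T
$$

removes this error, because $D_tx_t=Dx_t+w_t$. Moreover, $\|D_t-D\|\le3\|w_t\|/\|x_t\|\to0$.

Hence $x_t\in S(D_t,A_t,c,b)$, where $(D_t,A_t,c,b)\to p$ and $\|x_t\|\to\infty$. Any open ball containing $S(p)$ now violates Definition 2.1. ∎

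*Remark 1.* Theorem 2.1 of [10] has the same conclusion, but requires a point $x_0$ with $Fx_0=d$. Theorem 2.2 of [10] has the same hypotheses, but concludes only that no nonzero point of $S_0$ admits multipliers with $\bar v=0$. Both are therefore special cases. Neither needs the duality step: (2.2) holds for the given $x_0$ in the first case, and for every $x_0\in\Delta(F,d)$ in the second.

*Remark 2.* Remark 6 of [10] asks whether the hypotheses of the second of those theorems imply the conclusion of the first. Theorem 2.1 shows that they do. Its proof does not even perturb $c$ or $b$.

## 3. Sufficient Conditions for the Stability

The next result is Theorem 3.1 of [10].

**Theorem 3.1.** *The multifunction (1.3) is u.s.c. at $p=(D,A,c,b)$ under any one of the following conditions:*

$$
\operatorname{sol}(D,A,0,0,F,0)=\{0\}\quad\text{and}\quad q\in\operatorname{int}\Lambda^*, \tag{3.1}
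$$

$$
\operatorname{sol}(-D,A,0,0,F,0)=\{0\}\quad\text{and}\quad q\in-\operatorname{int}\Lambda^*, \tag{3.2}
$$

$$
S_0=\{0\}\quad\text{and}\quad \operatorname{int}\Lambda^*=\mathbb R^{m+s}. \tag{3.3}
$$

*The vector $c$ is arbitrary, and so is $b$ in case (3.3).*

*Proof.* By the definitions, (3.1) says that

$$
x^TDx>0\ \text{ on } K\setminus\{0\},\qquad q^Ty<0\ \text{ on }\Lambda\setminus\{0\}, \tag{3.4}
$$

and (3.2) says the same with both inequalities reversed. Under (3.3) we have $\Lambda=\{0\}$, since a nonzero $y\in\Lambda$ would satisfy $y^Ty<0$.

Suppose that (1.3) is not u.s.c. at $p$. Then there are an open set $\Omega\supset S(p)$, data $p_k\to p$, and KKT pairs $(x_k,y_k)$ for $p_k$ with $x_k\notin\Omega$. With $M_k\to M$ and $q_k\to q$ formed from $p_k$, this means

$$
D_kx_k+c_k=M_k^Ty_k,\qquad x_k^T(D_kx_k+c_k)=q_k^Ty_k, \tag{3.5}
$$

together with $M_kx_k\ge q_k$ and $y_k\ge0$. Given the first equation in (3.5), the second is just the complementarity condition in (1.2).

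A cluster point $(x,y)$ of these pairs would satisfy (1.2) with $x\notin\Omega$, which is impossible. Hence $\|x_k\|+\|y_k\|\to\infty$. Let $r=2$ in cases (3.1) and (3.2), let $r=1$ in case (3.3), and put

$$
t_k=\|x_k\|+\|y_k\|^{1/r}\to\infty .
$$

Along a subsequence,

$$
x_k/t_k\to\bar x,\qquad y_k/t_k^{\,r}\to\bar y,\qquad \|\bar x\|+\|\bar y\|^{1/r}=1. \tag{3.6}
$$

The inequalities $M_kx_k\ge q_k$ and $y_k\ge0$ give $\bar x\in K$ and $\bar y\ge0$.

If $r=2$, divide both equations in (3.5) by $t_k^2$. In the limit,

$$
0=M^T\bar y,\qquad \bar x^TD\bar x=q^T\bar y .
$$

The first equation gives $\bar y\in\Lambda$. By (3.4) or its reverse, one side of the second equation is nonnegative and the other is nonpositive. So both vanish, and the strict inequalities force $\bar x=0$ and $\bar y=0$.

If $r=1$, divide the two equations in (3.5) by $t_k$ and $t_k^2$, respectively. In the limit,

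$$
D\bar x=M^T\bar y,\qquad \bar x^TD\bar x=0 .
$$

Hence $\bar y^TM\bar x=0$, so $\bar x\in S_0=\{0\}$, and then $\bar y\in\Lambda=\{0\}$.

In either case (3.6) is contradicted. ∎

For the canonical problem this yields the conditions of [8], in the form given in [10, Theorem 3.2].

**Corollary 3.2.** *Let $F=I$, $d=0$ and $\sigma\in\{1,-1\}$. Suppose that $\operatorname{sol}(\sigma D,A,0,0,I,0)=\{0\}$, and that $\sigma b^Tu<0$ for every nonzero $u\ge0$ with $A^Tu\le0$. Then (1.3) is u.s.c. at $(D,A,c,b)$ for every $c$.*

*Proof.* Here $\Lambda$ consists of the vectors $y=(u,-A^Tu)$ with $u\ge0$ and $A^Tu\le0$, and $q^Ty=b^Tu$. So (3.1) holds if $\sigma=1$, and (3.2) holds if $\sigma=-1$. ∎

The first example below shows where the scaling $(t,t^2)$ comes from. The second shows that Theorem 2.1 detects an instability that the necessary conditions of [10] miss.

*Example 1* (cf. [10, Example 2]). Take the canonical problem with

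$$
D=\begin{bmatrix}\alpha&0\\0&-1\end{bmatrix},\qquad A=[\,0,\,-1\,],\qquad b=-1,\qquad c=0 .
$$

Then $K$ is the ray through $(1,0)$, $\Lambda$ is the ray through $(1,0,1)$, and $q=(-1,0,0)$. For $\alpha=1$, condition (3.4) holds, so (1.3) is u.s.c. at $p$.

For $\alpha=-1$, the KKT equation $-x_1=v_1$ forces $x_1=0$. Hence $S(p)\subset\{0\}\times[0,1]$ and $S_0=\{0\}$. However, when $A$ is replaced by $[\,-1/t,\,-1\,]$ with $t>0$, the vectors

$$
x_t=(t,0),\qquad y_t=(t^2,0,t^2)
$$

form a KKT pair. Letting $t\to\infty$ shows that (1.3) is not u.s.c. at $p$. Dividing this pair by its norm sends the $x$-part to zero, whereas (3.6) with $r=2$ retains both parts.

*Example 2.* Let

$$
D=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad c=\begin{pmatrix}1\\0\end{pmatrix},\quad A=[\,1,\,0\,],\quad b=0,\quad F=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\quad d=\begin{pmatrix}0\\-1\end{pmatrix}.
$$

At a KKT point, $u=x_2+1>0$, so $x_1=0$. Thus $S(p)\subset\{0\}\times[0,1]$. The equation $Fx_0=d$ has no solution, so [10, Theorem 2.1] does not apply. The relations $Dx=A^Tu$ and $Fx\ge0$ force $x=0$, so the necessary condition of [10, Theorem 2.2] is satisfied. Nevertheless $(1,0)\in S_0$, with multipliers $u=0$ and $v=(1,0)$. By Theorem 2.1 above, (1.3) is not u.s.c. at $p$.
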